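# Minibatch Adam and Robustness Against Adversarial Examples: Arbitrary Limit Sets and a Squared Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linearly separable data, gradient descent finds the linear classifier with the largest $L_2$-robustness $\gamma$, and full-batch Adam maximizes a different margin. We study Adam and RMSprop with minibatches, in the usual model with decaying step sizes and no stability constant. First we show that they need not converge to any classifier. For every batch size, the set of limiting directions can approximate any compact connected set of directions in an orthant, while the training loss tends to zero. In particular, a single run can alternate forever between nearly optimal robustness and nearly none. Then we determine how much robustness survives. Consider $n$ samples in the unit ball of $\mathbb R^d$, batch size $b\le n/2$, and a second-moment parameter $\beta_2$ close to $1$. The worst-case asymptotic $L_2$-robustness is $\Theta(\gamma^2\sqrt{b/(nd)})$. Finally we show that the condition on $\beta_2$ cannot be dropped: if $\gamma$ is small compared with $1-\beta_2$, the training loss can diverge almost surely.

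**keywords:** adversarial examples, robustness, adaptive optimization, implicit bias

## 1 Introduction

A classifier can fit its data perfectly and still change its predictions under very small perturbations of the input (Szegedy et al., 2014). When many classifiers fit the data, the optimization algorithm decides which one we get, and hence how robust it is. Building on Wilson et al. (2017), Khoury (2019) gave a least-squares problem on which adaptive methods are less robust than gradient descent, by a factor that grows with the dimension. That example leaves two general questions. Which classifier does an adaptive method select on an arbitrary dataset? How much robustness can it lose?

For linear classification with the logistic loss, both questions have been answered for gradient descent (Soudry et al., 2018) and for full-batch Adam (Zhang et al., 2024). Each algorithm maximizes the margin in a fixed norm. In practice, however, Adam (Kingma and Ba, 2015) is run on minibatches. Baek et al. (2025) discovered that this changes its bias. To our knowledge it has remained open whether minibatch Adam always converges in direction, and what margin it guarantees.

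We answer both questions. Our contributions are as follows.

- We show that minibatch Adam need not converge in direction. Up to an arbitrarily small error, its set of limiting directions and the max-margin direction can be prescribed independently within an orthant (Theorem 3). Thus no rule that assigns a classifier to each dataset describes its implicit bias.
- We prove that, when $\beta_2$ is close to $1$, Adam eventually has $L_2$-robustness at least of order $\gamma^2\sqrt{b/(nd)}$ on every separable dataset (Theorem 5). No assumption is made on the trajectory. The bound is tight in all four parameters, and so is its $L_\infty$ analogue (Theorem 6). The gap between adaptive and non-adaptive methods is therefore unbounded already for four samples in four dimensions.
- We show that, for every $\beta_2<1$, there are separable datasets with margin proportional to $1-\beta_2$ on which Adam's loss diverges from every initialization (Theorem 7).

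## 2 Related Work

Soudry et al. (2018) prove that gradient descent with a small step size converges in direction to the max-margin classifier on every separable dataset. Nacson et al. (2019) prove the same for minibatch SGD on almost every such dataset. Gunasekar et al. (2018) extend margin maximization to steepest descent in other norms. Ma et al. (2023) compare the robustness of SGD and adaptive methods in experiments and in a linear regression model.

The theory of Adam depends on the stability constant in the denominator of its update. If this constant is positive, it eventually dominates the vanishing gradients, and full-batch Adam inherits the bias of gradient descent (Wang et al., 2021, 2022). The constant is tiny in practice, so Zhang et al. (2024) set it to zero, as we do. They prove that full-batch Adam with suitably decaying step sizes maximizes the margin normalized by $\|w\|_\infty$. Its $L_2$-robustness is therefore asymptotically at least $\gamma/\sqrt d$. Fan and Szepesvári (2026) study these two behaviors further. Gronich and Vardi (2026a,b) treat smooth homogeneous networks and the role of the learning rate schedule.

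The closest work is that of Baek et al. (2025), who analyze Adam with one sample per step, taken in cyclic order. They give structured datasets on which it finds the Euclidean max-margin classifier. For general data they pass to a deterministic proxy for $\beta_2\to1$. Assuming that the proxy converges in direction, they describe its limit by a data-dependent fixed-point equation. Up to scaling, their proxy is the update $\varphi_*$ below with $b=1$. Our construction applies to $\varphi_*$ as well, so convergence in direction is not automatic there either.

We borrow several ideas. The averaged update is the Adam vector field of Dereich and Jentzen (2024), and our averaging argument follows the ODE method of stochastic approximation (Benaïm, 1999). Balles and Hennig (2018) observe that Adam slows down in coordinates with noisy gradients. Reddi et al. (2018) show that it underweights rare large gradients, and Theorem 7 realizes their mechanism on separable data. Zhang et al. (2022) show that a large $\beta_2$ restores convergence guarantees. Finally, the oscillator that we embed in Theorem 3 is a cyclic relay of the kind studied by Glass and Pasternack (1978). Its phases grow geometrically, as in Shapley's (1964) example for fictitious play.

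## 3 Adam May Never Settle on a Classifier

We define the problem in Section 3.1 and reduce Adam to a differential equation in Section 3.2. Section 3.3 contains our main result.

### 3.1 The Learning Problem

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, be a dataset, and write $z_i=y_ix_i$. Define

$$r_2(w)=\frac{\min_i\langle z_i,w\rangle}{\|w\|_2},\qquad r_\infty(w)=\frac{\min_i\langle z_i,w\rangle}{\|w\|_1}.$$

If $w$ separates the data, these are the sizes of the smallest $L_2$- and $L_\infty$-perturbations that move a sample onto the decision boundary. The dataset is *separable* if its margin $\gamma=\max_w r_2(w)$ is positive. We denote the maximizing unit vector by $w^*$.

We minimize $\mathcal L(w)=\sum_i\ell(\langle z_i,w\rangle)$, where $\ell(u)=\log(1+e^{-u})$ or $\ell(u)=e^{-u}$. All of our results hold for both losses. The *weight* of sample $i$ is $c_i(w)=-\ell'(\langle z_i,w\rangle)>0$.

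Let $B_0,B_1,\ldots$ be independent, uniformly random subsets of $[n]$ of size $b$, where $1\le b<n$. Starting from $w_0$ and $m_{-1}=v_{-1}=0$, Adam computes

$$g_t=\frac1b\sum_{i\in B_t}c_i(w_t)z_i,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$w_{t+1}=w_t+\eta_t\,\frac{m_t}{\sqrt{v_t}}.$$

Operations are coordinatewise, and $0/0=0$. Throughout we assume

$$0\le\beta_1\le\beta_2,\qquad 0<\beta_2<1,\qquad \eta_t=\eta(t+1)^{-a}\ \text{ with }\eta>0,\ a\in(0,1].$$

The case $\beta_1=0$ is RMSprop. We write $\delta=1-\beta_2$ and $\tau_t=\sum_{s<t}\eta_s$.

### 3.2 The Average Update

For a real sequence $g=(g_0,g_1,\ldots)$, listed from newest to oldest, put

$$\kappa_s=\delta\beta_2^s,\qquad \|g\|_\kappa^2=\sum_{s\ge0}\kappa_sg_s^2,\qquad \Phi(g)=\frac{(1-\beta_1)\sum_{s\ge0}\beta_1^sg_s}{\|g\|_\kappa}.$$

For $A\in\mathbb R^n$, let $\xi$ be the mean of $A$ over a random batch, and let $\xi_0,\xi_1,\ldots$ be independent copies of $\xi$. Define

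$$\varphi(A)=\mathbb E\,\Phi(\xi_0,\xi_1,\ldots),\qquad \varphi_*(A)=\frac{\mathbb E\xi}{\sqrt{\mathbb E\xi^2}}.$$

The *column* of coordinate $l$ at $w$ is the vector $(c_i(w)z_{il})_{i\in[n]}$. Let $F_l(w)$ be the value of $\varphi$ on this column. Then $F(w)$ is the average update that Adam would make if the iterate were frozen at $w$.

**Lemma 1.** *Both $\varphi$ and $\varphi_*$ have the following properties, stated for $\varphi$.*

1. *It is continuous away from $0$, it is invariant under permutations, and $\varphi(tA)=\operatorname{sign}(t)\varphi(A)$.*
2. *If $A+A\circ\pi$ is nonnegative and nonzero for some permutation $\pi$, then $\varphi(A)>0$. If $A+A\circ\pi=0$, then $\varphi(A)=0$.*

*Furthermore there is an absolute constant $C$ such that, whenever $\delta n\le1/2$,*

$$|\varphi(A)-\varphi_*(A)|\le C\sqrt{\delta n}\,|\varphi_*(A)|+C\delta n^{3/2}.\tag{1}$$

**Theorem 2.** *For every dataset and initialization there is a random $C^1$ curve $W:[0,\infty)\to\mathbb R^d$ such that, almost surely,*

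$$W(\tau_t)-w_t\to0\qquad\text{and}\qquad W'(\tau)-F(W(\tau))\to0.$$

*As $\eta\to0$, the suprema of both errors over all time tend to $0$ in probability.*

All proofs are in Appendix A.

### 3.3 Analyzing the Limiting Directions

When $\|w_t\|_2\to\infty$, the limit points of $w_t/\|w_t\|_2$ form a compact connected set, because the steps vanish. Our main result says that within an orthant there is essentially no other restriction. Let $\mathbb S_+$ be the set of unit vectors in $\mathbb R^k$ with nonnegative entries. We regard $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^d$.

**Theorem 3.** *Fix $b,\beta_1,\beta_2,\eta,a$, and let $w_0=0$. Let $\zeta\in\mathbb S_+$, let $\Gamma\subseteq\mathbb S_+$ be nonempty, compact and connected, and let $\epsilon>0$. There is a separable dataset with $\|w^*-\zeta\|_2\le\epsilon$ on which, with probability at least $1-\epsilon$,*

1. *$\mathcal L(w_t)\to0$ and $\liminf_t r_2(w_t)>0$;*
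2. *the set of limit points of $w_t/\|w_t\|_2$ is within Hausdorff distance $\epsilon$ of $\Gamma$.*

*The dataset can also be chosen before $\beta_1$ and $\beta_2$. That is, one dataset has these properties for all $\beta_2$ sufficiently close to $1$, all $\beta_1\le\beta_2$, and all $\eta$ sufficiently small in terms of $\beta_1,\beta_2$.*

A separating classifier satisfies $r_\infty\le r_2\le\gamma$. The next statement therefore says that both kinds of robustness oscillate over almost their entire range.

**Corollary 4.** *Fix $b,\beta_1,\beta_2,\eta,a$ and $\epsilon>0$, and let $w_0=0$. There is a separable dataset on which, with probability at least $1-\epsilon$,*

$$\mathcal L(w_t)\to0,\qquad \limsup_t r_\infty(w_t)\ge(1-\epsilon)\gamma,\qquad \liminf_t r_2(w_t)\le\epsilon\gamma.$$

The construction uses pairs of samples $S\pm N$. When the two samples have equal weight, $N$ cancels from the full gradient, but it still contributes to $v_t$. By choosing $N$ we can thus set the speed of each coordinate separately. One private feature per pair keeps the two weights nearly equal.

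The pair with the smallest margin dominates the update, so each pair imposes its own velocity on a region of weight space. We arrange these regions so that the iterate visits them cyclically. Each visit takes a constant fraction of all the time elapsed so far, and so the oscillation does not average out. The datasets are specially designed, but non-convergence needs only 16 samples in $\mathbb R^{14}$ when $b<16$ (Appendix A.3).

## 4 Adam (Almost) Always Retains the Square of the Margin

Theorem 3 rules out the usual route to a robustness guarantee, which is to identify the limit and then analyze it. In this section we bound the robustness along the trajectory instead.

### 4.1 The Worst-Case Robustness

Assume that $\|z_i\|_2\le1$. For a sufficiently small absolute constant $c_0>0$, consider the condition

$$1-\beta_2\le\frac{c_0\,\gamma}{n^2\sqrt d}.\tag{2}$$

**Theorem 5.** *On every separable dataset in the unit ball that satisfies (2), and from every initialization, almost surely*

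$$\liminf_t r_2(w_t)\ge\frac23\,\gamma^2\sqrt{\frac b{nd}},\qquad \liminf_t r_\infty(w_t)\ge\frac23\,\frac{\gamma^2}{d}\sqrt{\frac bn}.$$

**Theorem 6.** *Let $n,d\ge4$, $b\le n/2$ and $0<\gamma\le1/4$. There is a dataset of $n$ samples in the unit ball of $\mathbb R^d$ with $r_2(w^*)=\gamma$ and $r_\infty(w^*)\ge\gamma/4$ that has the following property. Whenever (2) holds, from every initialization, almost surely*

$$\limsup_t r_2(w_t)\le C\gamma^2\sqrt{\frac b{nd}},\qquad \limsup_t r_\infty(w_t)\le C\,\frac{\gamma^2}{d}\sqrt{\frac bn},$$

*where $C$ is an absolute constant.*

Compared with gradient descent, Adam loses three factors against an $L_2$-adversary. The factor $1/\sqrt d$ comes from placing weight on weak features. This is the effect identified by Khoury (2019), and it is the most that full-batch Adam can lose.

The other two factors are caused by minibatches. The factor $\sqrt{b/n}$ appears because the hardest samples may be rare. The second factor of $\gamma$ appears because their gradients may nearly cancel. Adam then treats the most important coordinates as noisy and slows them down, while the weak features keep moving at full speed.

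### 4.2 The Threshold for Separating the Data

**Theorem 7.** *Fix $b,\beta_1,\beta_2,\eta,a$. Let $n=d=2b+1$ and*

$$0<\gamma\le\frac{1-\beta_2}{4000\,b^{5/2}}.$$

*There is a dataset in the unit ball with margin $\gamma$ and $w^*=(1,\ldots,1)/\sqrt d$ on which the following holds almost surely, from every initialization. Every coordinate of $w_t$ tends to $-\infty$, $\mathcal L(w_t)\to\infty$, and $\limsup_t r_2(w_t)<0$.*

For fixed $b$ and $n=d=2b+1$, Theorems 5 and 7 show that the margin needed to guarantee separation is of order exactly $1-\beta_2$. We do not claim that the dependence of (2) on $n$ and $d$ is optimal.

## 5 Conclusions

Minibatch Adam does not in general select a classifier, even when it drives the loss of a linear model to zero. Its robustness can depend on the stopping time no matter how long we train. What remains, for $\beta_2$ close to $1$, is a guarantee of order $\gamma^2\sqrt{b/(nd)}$, and this guarantee cannot be improved.

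**Other Variants.** Our theorems assume independent batches, decaying steps and a zero stability constant. Random reshuffling, constant step sizes and weight decay require further work. It would also be useful to find natural conditions on the data under which the direction does converge.

**Adversarial Training.** Khoury (2019) shows that $L_2$-adversarial training almost always makes the least-squares solution unique, and so removes the influence of the optimizer. The adversarial logistic loss has no minimizer when the perturbation radius is below $\gamma$. We do not know how much of the freedom in Theorem 3 persists in that setting.

**Deep Networks.** Our counterexamples apply to training a last layer on fixed features. When all layers are trained, one may ask whether the loss of margin in Theorem 6 compounds with depth.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

With respect to $\|\cdot\|_\kappa$, the numerator of $\Phi$ is a linear functional of squared norm $(1-\beta_1)^2\sum_s\beta_1^{2s}/\kappa_s\le1/\delta$. Hence

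$$|\Phi(g)|\le\delta^{-1/2},\qquad |\Phi(g)-\Phi(g')|\le2\delta^{-1/2}\min\Big\{1,\frac{\|g-g'\|_\kappa}{\|g'\|_\kappa}\Big\}.\tag{3}$$

Let $A\neq0$. Since $b<n$, the indicator vectors of the batches span $\mathbb R^n$, so $\xi\ne0$ with positive probability. Thus $R_s=\sum_{j\ne s}\kappa_j\xi_j^2$ is almost surely positive. Continuity of $\varphi$ follows by dominated convergence, and the rest of Property 1 is immediate.

Since $R_s$ is independent of $\xi_s$,

$$\varphi(A)=(1-\beta_1)\sum_s\beta_1^s\,\mathbb E\,h_s(\xi),\qquad h_s(x)=\frac{x}{\sqrt{R_s+\kappa_sx^2}},\tag{4}$$

where $\xi$ is independent of $R_s$. The function $h_s$ is odd and strictly increasing.

For Property 2, let $\xi'$ be the mean of $A\circ\pi$ over the same batch as $\xi$. It has the same law as $\xi$. If $A+A\circ\pi$ is nonnegative and nonzero, then $\xi+\xi'\ge0$, with strict inequality with positive probability. The same is then true of $h_s(\xi)+h_s(\xi')$, so $\varphi(A)>0$. The case $A+A\circ\pi=0$ follows from Property 1. Both properties are clear for $\varphi_*$.

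To prove (1), normalize so that $\mathbb E\xi^2=1$, and let $\mu=\mathbb E\xi=\varphi_*(A)$. Cauchy–Schwarz and the variance formula for sampling without replacement give

$$(\xi-\mu)^2\le\frac{n-b}{bn}\,\|A-\mu\mathbf 1\|_2^2=(n-1)\operatorname{Var}\xi.$$

Hence $\xi^2\le n$. It follows that $R_s$ is a sum of independent terms in $[0,\delta n]$, with mean $1-\kappa_s\ge1/2$ and variance at most $\delta n$. By the variance bound and the Chernoff bound,

$$\mathbb E|R_s-1|\le2\sqrt{\delta n},\qquad \Pr(R_s<1/4)\le e^{-1/(16\delta n)}\le C(\delta n)^{3/2}.$$

On the event $R_s\ge1/4$ we have $|h_s(x)-x/\sqrt{R_s}|\le4\delta|x|^3$ and $|R_s^{-1/2}-1|\le4|R_s-1|$. Also $\mathbb E|\xi|^3\le\sqrt n$. This event therefore contributes $\mu(1+O(\sqrt{\delta n}))+O(\delta\sqrt n)$ to $\mathbb Eh_s(\xi)$.

On the complementary event we use $|h_s|\le\kappa_s^{-1/2}$. Since $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$, we have $(1-\beta_1)\sum_s\beta_1^s\kappa_s^{-1/2}\le2\delta^{-1/2}$. The total contribution of these events to (4) is $O(\delta n^{3/2})$. ∎

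### A.2 Proof of Theorem 2

A coordinate in which all samples vanish never moves, so we ignore it. The functions $\log c_i$ are Lipschitz. Thus each column, normalized to unit length, is a uniformly continuous function of $w$. By Lemma 1, $F$ is bounded and uniformly continuous.

Let $w(\tau)$ interpolate the iterates linearly, with $w(\tau_t)=w_t$. Put

$$\Delta(\tau)=w(\tau)-\int_0^\tau F(w(u))\,du,$$

and let $O_j$ be the oscillation of $\Delta$ on $[j,j+2]$. We claim that $O_j\to0$ almost surely, and that $\sup_jO_j\to0$ in probability as $\eta\to0$. The theorem then holds with

$$W(\tau)=w(\tau)+\int_0^1\big(\Delta(\tau+h)-\Delta(\tau)\big)\,dh,$$

because $W'(\tau)=F(w(\tau))+\Delta(\tau+1)-\Delta(\tau)$.

*Freezing the weights.* Fix a coordinate $l$ and an integer $J$, and let $t\ge J$. The update $U_t=m_{t,l}/\sqrt{v_{t,l}}$ equals $\Phi(g)$, where $g$ is the history of gradients in this coordinate. We may divide $g$ by the length of the column at $w_{t-J}$. Let $A$ be that column, normalized. Define $\hat g_s$ to be the mean of $A$ over $B_{t-s}$ for $s<J$, and $0$ for $s\ge J$.

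The step sizes decrease, so $\tau_t-\tau_{t-s}\le s\tau_t/t$. By (3),

$$\Big|\log\frac{c_i(w_{t-s})}{c_i(w_t)}\Big|\le C's\,\tau_t/t,$$

where $C'$ depends on the data and on $\delta$. Hence $|g_s-\hat g_s|\le e^{2C'J\tau_t/t}-1$ for $s<J$, and $|g_s|\le e^{2C's\tau_t/t}$ for $s\ge J$. Once $\tau_t/t$ is small enough in terms of $J$, this gives $\|g-\hat g\|_\kappa\le2\beta_2^{J/2}$. Note that $\tau_t/t\le\eta$ and $\tau_t/t\to0$. By (3),

$$|U_t-\hat U_t|\le E_t,\qquad\text{where}\quad \hat U_t=\Phi(\hat g),\quad E_t=2\delta^{-1/2}\min\{1,\,2\beta_2^{J/2}/\|\hat g\|_\kappa\}.$$

Let $\mathbb E_{t-J}$ denote expectation given $B_0,\ldots,B_{t-J}$. Extending $\hat g$ with fresh independent batches changes it by at most $\beta_2^{J/2}$ in norm. Therefore

$$|\mathbb E_{t-J}\hat U_t-F_l(w_{t-J})|\le\mathbb E_{t-J}E_t.$$

By compactness there is $s_*>0$ such that every unit vector has a batch mean of magnitude at least $s_*$. The probability that no such batch occurs among the last $\lfloor J/2\rfloor$ is at most $(1-1/\binom nb)^{\lfloor J/2\rfloor}$. If one does occur, then $\|\hat g\|_\kappa\ge s_*\sqrt\delta\,\beta_2^{J/4}$. Hence $\mathbb E_{t-J}E_t\le\nu_J$ for a deterministic sequence $\nu_J\to0$.

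*Summing the errors.* We have shown that, when $\tau_t/t$ is small,

$$M_t^--3\nu_J\le U_t-F_l(w_t)\le M_t^++3\nu_J,\qquad M_t^\pm=(\hat U_t\pm E_t)-\mathbb E_{t-J}(\hat U_t\pm E_t).$$

Along each residue class modulo $J$, the $M_t^\pm$ are bounded martingale differences. The steps that overlap $[j,j+2]$ have size at most $\bar\eta_j=\eta\min\{1,(\eta/j)^a\}$, and their squares sum to $O(\bar\eta_j)$.

Given $\nu>0$, choose $J$ large and apply the maximal Azuma inequality to each residue class and coordinate. Incomplete steps and the first $J$ steps contribute $O(J\bar\eta_j)$. The error from replacing the integral of $F$ by a sum vanishes with $\bar\eta_j$. We obtain

$$\Pr(O_j>\nu)\le C_\nu e^{-c_\nu/\bar\eta_j}$$

for all large $j$, and for all $j$ if $\eta$ is small. These bounds are summable in $j$, and their sum tends to $0$ with $\eta$. The Borel–Cantelli lemma and a union bound prove the claim. ∎

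### A.3 Proof of Theorem 3 and Corollary 4

It suffices to prove the statements with $O(\epsilon)$ in place of $\epsilon$, where the implied constants are absolute. Using only Properties 1 and 2 of Lemma 1, we construct a dataset and a number $e_0>0$ for which the conclusions hold along *every* $C^1$ curve satisfying

$$\|W(0)\|_\infty\le e_0,\qquad \|W'-F(W)\|_\infty\le e_0.\tag{5}$$

We return to Adam in Step 5.

**The dataset.** Perturb $\zeta$ so that its entries are positive. Since $\Gamma$ is compact and connected, there is a closed walk with small steps through a finite net of $\Gamma$. Perturbing and repeating this walk gives an integer $r\ge3$ with $2^{r+1}>b$, and a $2r$-periodic sequence of unit vectors $\omega^j\in\mathbb R^k$ with positive entries. They satisfy $\|\omega^{j+1}-\omega^j\|_2\le\epsilon$, and the set $\{\omega^j\}$ is within Hausdorff distance $\epsilon$ of $\Gamma$.

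A *state* is a vector $\sigma\in\{\pm1\}^r$, extended to all integer indices by $\sigma_{i+r}=-\sigma_i$. Let $\sigma^j$ be the state whose entries at $j,\ldots,j+r-1$ are $-1$. These states are distinct for distinct $j$ modulo $2r$. Each of the $2^r$ states contributes two samples $S_\sigma\pm N_\sigma$, so $n=2^{r+1}$.

Put $\psi(s)=\varphi(s+1,s-1,0,\ldots,0)$. By Lemma 1, $\psi$ is continuous, $\psi(0)=0$, and $\psi(s)>0$ for $s>0$. We can therefore choose $s_0,s_{\sigma,l}\in(0,1]$ such that

$$\psi(s_{\sigma^j,l})=\psi(1)\,\omega^j_l,\qquad \rho:=\frac{\psi(1)}{\psi(s_0)}\ge\frac{2(r+1)}\epsilon.$$

For states other than the $\sigma^j$, set $s_{\sigma,l}=1$. We write the coordinates as $W=(p,q,u)$ and define the samples as follows.

| Coordinate | Entry of $S_\sigma$ | Entry of $N_\sigma$ |
|---|---|---|
| $p_l$, for $l\in[k]$ | $\zeta_l$ | $\zeta_l/s_{\sigma,l}$ |
| $q_0$ | $\alpha(1+\frac\alpha2\sum_{i=1}^r\sigma_i)$ | $\alpha/s_0$ |
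| $q_l$, for $l\in[r]$ | $\alpha(1-\alpha\sigma_l)$ | $\alpha/s_0$ if $\sigma_{l-1}=1$, otherwise $\alpha e^H$ |
| $u_{\sigma'}$, for each state $\sigma'$ | $0$ | $K$ if $\sigma'=\sigma$, otherwise $0$ |

The remaining constants are chosen in this order: a small tolerance $\vartheta$; small $\nu,\alpha$ and large $C_0$; large $H$; large $K$; small $e_0$.

Every unit vector $w=(p,q,u)$ has $r_2(w)\le\langle S_\sigma,w\rangle\le\langle\zeta,p\rangle+2\alpha\sqrt{r+1}$. On the other hand, take $p=\zeta$ and $q=0$, and choose $u=O(1/K)$ so that every $\langle N_\sigma,w\rangle$ vanishes. Then $\langle z_i,w\rangle=1$ for all $i$. Hence $|\gamma-1|\le\epsilon$ and $\|w^*-\zeta\|_2\le\epsilon$ when $\alpha$ is small and $K$ is large.

**Step 1: the pairs stay balanced.** Put $M_\sigma=\langle S_\sigma,W\rangle$, $D_\sigma=\langle N_\sigma,W\rangle$ and $c_\sigma=-\ell'(M_\sigma)$.

The *reference column* of a $p$- or $q$-coordinate is the vector with entries $c_\sigma(1\pm n_\sigma)$. Here $n_\sigma$ is $1/s_{\sigma,l}$, $1/s_0$ or $e^H$, according to the table. Apply Property 2 with the permutation that swaps each pair. By compactness of the set of normalized weight vectors, there is $\lambda>0$ such that $\varphi\ge2\lambda$ on all reference columns of $p_1,\ldots,p_k,q_0$. This $\lambda$ does not depend on the remaining constants. We take $\vartheta\le\lambda/100$.

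Suppose that $|D_\sigma|\le\nu$ for all $\sigma$. Since $\log(-\ell')$ is $1$-Lipschitz, each actual $p$- or $q$-column agrees with its reference column up to scaling and a relative error $O(\nu+r\alpha)$. This bound is uniform in $H$ and $K$. For small $\nu,\alpha,e_0$ we conclude:

$$\text{each }p\text{- or }q\text{-coordinate has velocity within }\vartheta\text{ of }\varphi(\text{its reference column}).\tag{6}$$

In particular $p_l'\ge\lambda$ and $q_0'\ge\lambda$. Since $\sum_l\zeta_l\ge1$ and $\varphi$ is bounded, also $M_\sigma'\ge\lambda/2$ for small $\alpha$.

We claim that $|D_\sigma|\le\nu$ and $M_\sigma\ge-1$ at all times. Both hold strictly at time $0$, and the second cannot fail first. Suppose that $D_\sigma$ reaches $\nu\le1$. On $[-2,\infty)$ the slope of $\log(-\ell')$ is at most $-1/9$. The column of $u_\sigma$ is therefore, up to scaling and permutation, $(x,-1,0,\ldots,0)$ with $0\le x\le e^{-2\nu/9}$. By Lemma 1 and compactness, $\varphi\le-\lambda_\nu<0$ on such vectors. Thus

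$$D_\sigma'\le-K(\lambda_\nu-e_0)+C_1,$$

where $C_1$ does not depend on $K$. This is negative for large $K$ and $e_0\le\lambda_\nu/2$. The case $D_\sigma=-\nu$ is symmetric, and the claim follows.

Every $\langle z_i,W\rangle$ thus grows at least linearly in $\tau$, while $\|W\|_2=O(\tau)$. This proves the first conclusion of the theorem.

**Step 2: the $q$-coordinates form a relay.** Put $X_l=\alpha^2(2q_l-q_0)$ for $l\in[r]$, and $X_0=-X_r$. Then

$$M_\sigma=\langle\zeta,p\rangle+\alpha\sum_{l=0}^rq_l-\frac12\sum_{l=1}^r\sigma_lX_l.$$

Since $M_\sigma\ge-1$, we have $e^{-M_\sigma}/4\le c_\sigma\le e^{-M_\sigma}$. Compare the largest weight among states with $\sigma_{l-1}=1$ to the largest weight among states with $\sigma_{l-1}=-1$. Their ratio is $e^{X_{l-1}}$, up to a factor of $4$. Let $\bar c=\max_\sigma c_\sigma$, and take $H\ge C_0$ with $e^H\ge1/s_0$. There are two cases.

- If $X_{l-1}\ge H+C_0$, the reference columns of $q_l$ and $q_0$ differ entrywise by at most $4e^{-C_0}\bar c$. Both have length at least $\bar c$.
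- If $X_{l-1}\le H-C_0$, the reference column of $q_l$ differs entrywise by at most $\bar c$ from the vector $(\pm c_\sigma n_\sigma)$. That vector has length at least $e^{C_0}\bar c/4$, and $\varphi$ vanishes on it.

For large $C_0$, (6) and uniform continuity of $\varphi$ on the sphere give $|q_l'-q_0'|\le3\vartheta$ in the first case and $|q_l'|\le2\vartheta$ in the second.

We now measure time by $T=\alpha^2(q_0-q_0(0))$, which increases to infinity. Put $Y_l=X_l-H$ for $0\le l\le r-1$, and extend to all integer indices by $Y_{i+r}=-Y_i$. Since $dX_l/dT=2q_l'/q_0'-1$, for every $i$ we have

$$\Big|\frac{dY_{i+1}}{dT}-\operatorname{sign}(Y_i)\Big|\le0.1\quad\text{whenever }|Y_i|\ge C_0.\tag{7}$$

At all times $|dY_i/dT|\le\Lambda$, where $\Lambda$ depends only on $\lambda$ and $\sup|\varphi|$. We take $H\ge100C_0(\Lambda+1)$.

**Step 3: the relay oscillates with growing periods.** Let $T_0=0$, and let $T_{j+1}$ be the first time after $T_j$ at which $Y_j=C_0$. We call $[T_j,T_{j+1}]$ *phase $j$* and denote its length by $d_j$. Put $d_{-1}=H$. We show by induction that $d_{j-1}\ge0.8H$ and that, at time $T_j$,

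$$Y_j\le-0.88H,\qquad Y_{j+1},\ldots,Y_{j+r-2}\le-0.9d_{j-1},\qquad Y_{j+r-1}\le-C_0.\tag{8}$$

This holds for $j=0$, because $Y_0,\ldots,Y_{r-1}$ all start near $-H$.

Assume (8). As long as $Y_{j+1}\le-C_0$, repeated use of (7) shows that $Y_{j+2},\ldots,Y_{j+r-1}$ decrease at rate at least $0.9$. Hence $Y_{j-1}=-Y_{j+r-1}\ge C_0$, and $Y_j$ increases at a rate in $[0.9,1.1]$.

Until $Y_j$ reaches $-C_0$, the variable $Y_{j+1}$ decreases at rate at least $0.9$. The rest of the phase lasts at most $3C_0$, and during it $Y_{j+1}$ rises by at most $3C_0\Lambda$. Since $Y_{j+1}$ started at or below $-0.72H$, it stays below $-C_0$ for the whole phase.

Thus $d_j$ is finite and at least $0.8H$. At time $T_{j+1}$ we have $Y_{j+r}=-C_0$ and $Y_{j+2},\ldots,Y_{j+r-1}\le-0.9d_j$. We also have

$$Y_{j+1}\le-0.9(d_{j-1}+d_j)+3C_0(\Lambda+1)\le-0.88(d_{j-1}+d_j).$$

This completes the induction and shows that $d_{j+1}\ge0.8(d_{j-1}+d_j)$. In particular $d_{j+1}\ge0.8d_j$ and $d_{j+2}\ge1.44d_j$. Therefore

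$$d_i\le1.5\cdot1.2^{-(j-i)}\,d_j\qquad\text{for }0\le i\le j.\tag{9}$$

**Step 4: the direction follows $\omega^j$.** The *core* of a phase is what remains after removing its first and last $3H$ units of time. By (9), the times outside the cores have density zero.

In the core of phase $j$, Step 3 gives $Y_j,\ldots,Y_{j+r-1}\le-2H$. Hence $\sigma^j_lX_l\ge H$ for all $l\in[r]$, and $c_\sigma\le4e^{-H}c_{\sigma^j}$ for every other state. For large $H$, (6) shows that $p_l'$ is within $2\vartheta$ of $\psi(1)\omega_l^j$ and that $q_0'$ is within $2\vartheta$ of $\psi(s_0)$. For small $\vartheta$ it follows that, in the core,

$$\Big\|\frac{dp}{dq_0}-\rho\,\omega^j\Big\|_2\le\rho\epsilon.$$

Outside the cores, $dp/dq_0$ is bounded. Integrating and using (9), throughout phase $j$ we have

$$\Big\|\frac p{\rho q_0}-\omega^j\Big\|_2\le\epsilon+\epsilon\sum_{0\le i<j}(j-i)\frac{d_i}{d_{j-1}}+o(1)\le55\epsilon+o(1)\qquad(j\to\infty).\tag{10}$$

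The other coordinates are negligible. In the cores, (7) gives $|dX_l/dT|\le1.1$. So eventually $|q_l|\le2q_0$, and hence $\|q\|_1\le\epsilon\rho q_0$. Since $|D_\sigma|\le\nu$, we have $u_\sigma=O(\tau/K)$. As $q_0'\ge\lambda$, eventually $\|u\|_1\le\epsilon\rho q_0$ for large $K$.

Thus $W/\|W\|_2$ is within $O(\epsilon)$ of $\omega^j$ throughout every late phase $j$. This proves the second conclusion.

**Step 5: returning to Adam.** By Theorem 2, for small $\eta$ the curve associated with Adam satisfies (5) with probability at least $1-\epsilon$. It has the same limiting directions as the iterates. Multiplying the data by a constant has the same effect on the directions of the iterates as multiplying $\eta$ by that constant. Shrinking the data therefore handles any prescribed $\eta$.

For the last assertion of Theorem 3, carry out the construction with $\varphi_*$ in place of $\varphi$. By (1), the two vector fields differ by at most $e_0/2$ once $\beta_2$ is close to $1$. Then (5) again holds with high probability for small $\eta$.

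For Corollary 4, take $k=2$, $\zeta=(1,0)$ and $\Gamma=\mathbb S_+$. Steps 1 and 4 give $\min_i\langle z_i,W\rangle=\langle\zeta,p\rangle+O(\epsilon\rho q_0)$ at late times. By (10), $r_\infty(W)\ge1-O(\epsilon)$ in the phases with $\omega^j$ near $(1,0)$, and $r_2(W)=O(\epsilon)$ in those with $\omega^j$ near $(0,1)$. Finally, $|\gamma-1|\le\epsilon$, and rescaling the data multiplies $r_2$, $r_\infty$ and $\gamma$ by the same factor. ∎

*Remark.* The slow variation of $\omega^j$ was used only in (10). Take $r=3$ and $k=2$, and let $\omega^j$ alternate between vectors near $(1,0)$ and near $(0,1)$. By (9), each phase occupies at least one ninth of the time elapsed at its end, so the direction does not converge. This dataset has $n=16$ and $d=14$.

### A.4 Proof of Theorem 5

If $c_0$ is small enough, (1) and (2) give

$$|\varphi-\varphi_*|\le\frac{|\varphi_*|}{10}+\frac\gamma{10\sqrt{nd}}.\tag{11}$$

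Since $|\varphi_*|\le1$, it follows that $\|F\|_\infty\le1.2$.

Fix $w$, and put $P_i=c_i/\sum_jc_j$ and $G=\sum_iP_iz_i$. Then $1\ge\|G\|_2\ge\langle G,w^*\rangle\ge\gamma$. The column of coordinate $l$ is proportional to $A=(P_iz_{il})_i$, and $\|A\|_1\le1$. Its batch mean satisfies

$$\mathbb E\xi=\frac{G_l}n,\qquad \mathbb E\xi^2\le\frac{\|A\|_1}{b^2}\,\mathbb E\sum_{i\in B}|A_i|\le\frac1{bn}.$$

Hence $G_l\,\varphi_*(A)\ge G_l^2\sqrt{b/n}$. Summing over $l$ and using (11),

$$\langle G,F(w)\rangle\ge0.9\sqrt{\frac bn}\,\|G\|_2^2-\frac{\gamma\|G\|_2}{10\sqrt n}\ge0.8\,\gamma^2\sqrt{\frac bn}=:\lambda.$$

For both losses, $\sum_ic_i\ge1-e^{-\mathcal L}$. Indeed $c_i=\ell(\langle z_i,w\rangle)$ for the exponential loss, and $c_i=1-e^{-\ell(\langle z_i,w\rangle)}$ for the logistic loss. Along the curve of Theorem 2 we therefore have, for large $\tau$,

$$\frac d{d\tau}\log\big(e^{\mathcal L(W)}-1\big)=-\frac{\sum_ic_i}{1-e^{-\mathcal L}}\,\langle G,W'\rangle\le-\lambda+o(1).$$

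Both losses also satisfy $e^{\mathcal L(W)}-1\ge e^{-\langle z_i,W\rangle}$ for every $i$. So $\min_i\langle z_i,W\rangle\ge(\lambda-o(1))\tau$, while $\|W\|_\infty\le(1.2+o(1))\tau$. The two bounds follow from $\|W\|_2\le\sqrt d\,\|W\|_\infty$ and $\|W\|_1\le d\,\|W\|_\infty$. ∎

### A.5 Proof of Theorem 6

For $0<s\le1/2$, take

$$z_1=\tfrac12(s+1,s-1,0,\ldots,0),\qquad z_2=\tfrac12(s-1,s+1,0,\ldots,0),$$

$$z_3=\cdots=z_n=(0,0,\tfrac12,\tfrac1d,\ldots,\tfrac1d).$$

The shortest vector with all $\langle z_i,w\rangle\ge1$ is $(1/s,1/s,0,\ldots,0)+z_3/\|z_3\|_2^2$. Its squared length lies in $[2/s^2,3/s^2]$, and its $L_1$-norm is at most $5/s$. By continuity we can choose $s\in[\sqrt2\gamma,\sqrt3\gamma]$ so that the margin is $\gamma$. Then $r_\infty(w^*)\ge s/5\ge\gamma/4$.

For $l\ge3$ the column is proportional to $(0,0,1,\ldots,1)$, on which $\varphi_*\ge1/2$. By (11), $F_l\ge1/3$. Along the curve of Theorem 2, it follows that

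$$\|W\|_2\ge\big(\tfrac13-o(1)\big)\sqrt{d/2}\;\tau,\qquad \|W\|_1\ge\big(\tfrac16-o(1)\big)\,d\,\tau.\tag{12}$$

Now put $x=(c_2-c_1)/(c_1+c_2)$. Divide the first two columns by $(c_1+c_2)/2$. Each is supported on samples $1$ and $2$, and their sums are $s-x$ and $s+x$ respectively. By Lemma 1 and compactness, $F_1-F_2$ is bounded above by a negative constant when $x\ge1.5s$. Likewise it is bounded below by a positive constant when $x\le-1.5s$.

The proof of Theorem 5 shows that every $\langle z_i,W\rangle$ tends to infinity. Hence $x=\tanh((W_1-W_2)/2)+o(1)$. The restoring force just found then implies that eventually $|x|\le2s$.

From then on, both normalized columns have $|\mathbb E\xi|\le3s/n$. The heavier of the two samples has an entry of magnitude at least $1/4$ in each column. A batch contains this sample but not the other with probability at least $b/(2n)$. Thus $\mathbb E\xi^2\ge1/(32bn)$, and (11) gives $|F_1|,|F_2|\le20s\sqrt{b/n}$. Therefore

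$$\min_i\langle z_i,W\rangle\le\frac s2(W_1+W_2)\le\Big(20s^2\sqrt{b/n}+o(1)\Big)\tau.$$

Dividing by (12) proves the theorem. ∎

### A.6 Proof of Theorem 7

Let $\theta=\gamma\sqrt n$, so that $\theta\le\delta/(2000b^2)$. With $e_i$ the standard basis vectors, take

$$z_i=e_i-\frac{1-\theta}n\,\mathbf 1.$$

These samples lie in the unit ball. Their mean is $(\theta/n)\mathbf 1$, and $\langle z_i,\mathbf 1\rangle=\theta$ for every $i$. Hence $w^*=\mathbf 1/\sqrt n$ and the margin is $\gamma$.

We claim that there is $\lambda>0$ such that $F_l(w)\le-\lambda$ whenever $w_l$ is a largest coordinate of $w$. In that situation $c_l$ is a smallest weight. The set of normalized weight vectors with this property has compact closure, so it suffices to prove $F_l<0$ on that closure.

If $c_l=0$, the column is nonpositive and nonzero, and $F_l<0$ by Lemma 1. Otherwise we scale the weights so that $c_l=1$. The column is then proportional to

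$$A_l=2b+\theta,\qquad A_i=-(1-\theta)c_i\ \text{ with }c_i\ge1\quad(i\ne l).$$

Let $\xi'\ge\xi$ be the batch mean obtained by replacing each $c_i$ with $\min\{c_i,1+\frac1{4b}\}$. Then

$$\xi'\in\big[1+\tfrac3{4b},\,3\big]\ \text{ if the batch contains }l,\qquad -\xi'\in\big[\tfrac12,\,1+\tfrac1{4b}\big]\ \text{ otherwise}.$$

In (4), write $h_s(x)=xf_s(|x|)$, where $f_s(y)=(R_s+\kappa_sy^2)^{-1/2}$ is decreasing. Put $y_0=1+\frac1{2b}$. There are two cases.

*Some $c_i$ exceeds $1+\frac1{4b}$.* Then $\mathbb E\xi'\le\theta-\frac{1-\theta}{4bn}<0$. The ranges above give $h_s(\xi)\le h_s(\xi')\le f_s(y_0)\xi'$. Since $\xi'$ is independent of $R_s$, we get $\mathbb Eh_s(\xi)<0$ for every $s$, and so $F_l<0$.

*No $c_i$ exceeds $1+\frac1{4b}$.* Then $\xi=\xi'$ and $\mathbb E\xi\le\theta$. For $y\in[1/2,3]$, the quantity $R_s+\kappa_sy^2$ is an average of numbers in $[1/4,9]$. So $f_s(y)\le2$ and $f_s'(y)\le-\kappa_s/54$. Since $|\xi|\ge1/2$ and $|\xi|$ differs from $y_0$ by at least $1/(4b)$,

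$$h_s(\xi)\le f_s(y_0)\,\xi-\frac{\kappa_s}{432b}.$$

Because $\beta_1\le\beta_2$, we have $(1-\beta_1)\sum_s\beta_1^s\kappa_s=\delta(1-\beta_1)/(1-\beta_1\beta_2)\ge\delta/2$. By (4),

$$F_l\le2\theta-\frac\delta{864b}<0.$$

This proves the claim. Along the curve of Theorem 2, the right derivative of $\max_lW_l$ is thus at most $-\lambda+o(1)$. Every coordinate tends to $-\infty$ at least linearly in $\tau$, and so does $\sum_i\langle z_i,W\rangle=\theta\sum_lW_l$. Since $\|W\|_2=O(\tau)$, the loss diverges and $\limsup_tr_2(w_t)<0$. ∎
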